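\documentclass{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\dcoph}{d_{\mathrm{coph}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{A short proof of the stability of single-linkage \\ in high-dimensional graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decomposition of a network into modules is only meaningful if it does not hinge on a single observation. For the Graphical Lasso, the modules are read from the single linkage dendrogram of the sample covariance matrix. Devijver, Gallopin and Molinier proved that resampling one of $n$ Gaussian observations in dimension $p$ moves this dendrogram by at most $2p/((n-1)\sqrt{\alpha})$, with probability at least $1-\alpha$. We prove their theorem in a few lines, from the Cauchy--Schwarz inequality in the plane and the law of the length of a planar Gaussian vector. The same lines give the smaller bound $2\log(p/\alpha)/(n-1)$, which remains informative when the variables outnumber the observations.
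\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic way to assess a statistical procedure is to replace one observation and to measure how far the output moves \cite{BE02}. This test is demanding in network inference, where the number $p$ of variables is often larger than the sample size $n$.

A standard estimator in this setting is the Graphical Lasso \cite{YL07,FHT08}, which maximizes the Gaussian likelihood under an $\ell_1$ penalty of weight $\lambda$ on the inverse covariance matrix. By \cite{WFS11,MH12}, it can be computed from the sample covariance matrix $S$ in two steps:
\begin{enumerate}
\item[Step 1] Join two variables $j\neq k$ when $|S_{j,k}|>\lambda$, and call modules the connected components of this graph;
\item[Step 2] Solve the penalized problem inside each module.
\end{enumerate}
As $\lambda$ varies, Step 1 is single linkage hierarchical clustering \cite{TWS15}. Devijver, Gallopin and Molinier \cite[Theorem 1]{DGM24} showed that this step is stable. For Gaussian data with unit variances, resampling one observation changes all merge heights by at most
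\begin{equation}\label{eq:DGM}
\frac{2p}{(n-1)\sqrt{\alpha}}
\end{equation}
with probability at least $1-\alpha$.

Their proof, the only one we know of, has a deterministic half and a probabilistic half. The first half encodes dendrograms by ultrametrics and shows that single linkage is $1$-Lipschitz for the maximum norm. The second half studies each of the $p^2$ entries of the perturbation of $S$. It computes their variances from the law and the moments of a product of correlated normal variables \cite{NP16,G22}, applies Chebyshev's inequality to each, and sums the results.

The Lipschitz property is classical: see Carlsson and M\'emoli \cite{CM10}, or \cite[Lemma 5.1]{DRS17}. We reprove it by an inclusion of graphs, which is the interleaving argument of topological data analysis \cite{CCGGO09}, and claim no novelty there. Our simplification is in the second half. Its closest relative is the sensitivity calculation of differential privacy, where the change in an entry of $S$ is controlled by an assumed bound on the data, as in \cite[Appendix A.2]{FFMMS26}.

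The point is that \textbf{the whole perturbation is controlled by one exponential random variable per vertex, whatever the correlations}. No pair of variables needs to be studied, and no moment needs to be computed. This yields:
\begin{itemize}
\item a short proof of \cite[Theorem 1]{DGM24} that relies on no cited result;
\item at no extra cost, the replacement of $p/\sqrt{\alpha}$ by $\log(p/\alpha)$ in \eqref{eq:DGM}.
\end{itemize}

Section \ref{sec:main} contains the entire proof. Section \ref{sec:variants} is a supplement on empirically centered or rescaled data, which the computation in \cite{DGM24} does not treat.

\section{Theoretical result for the stability of the dendrogram}
\label{sec:main}

Let $n,p\geq 2$ and fix $i\in\{1,\ldots,n\}$. Let $\by_1,\ldots,\by_n,\tilde\by_i$ be independent with law $\mathcal N_p(\mathbf 0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal. Set $S=\frac{1}{n-1}\sum_{l=1}^n\by_l\by_l^\top$, and define $\tilde S$ in the same way with $\tilde\by_i$ in place of $\by_i$. As in \cite{DGM24}, we then have
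\begin{equation}\label{eq:diff}
S_{j,k}-\tilde S_{j,k}=\frac{y_{i,j}\,y_{i,k}-\tilde y_{i,j}\,\tilde y_{i,k}}{n-1}.
\end{equation}
The variables are clustered using the matrix $\one-|S|$, whose entries are $1-|S_{j,k}|$.

\begin{defi}\label{def:dendro}
For a symmetric matrix $A\in\mathbb R^{p\times p}$ and $t\in\mathbb R$, let $G_A(t)$ be the graph on $\{1,\ldots,p\}$ in which $j\neq k$ are adjacent when $A_{j,k}\leq t$. The \emph{single linkage dendrogram} $\theta_A$ maps $t$ to the partition of $G_A(t)$ into connected components. For $j\neq k$, the \emph{merge height} $u_A(j,k)$ is the least $t$ for which $j$ and $k$ are connected in $G_A(t)$. Two dendrograms are compared by
\[
\dcoph(\theta_A,\theta_B)=\max_{j\neq k}|u_A(j,k)-u_B(j,k)|.
\]
\end{defi}

A path lies in $G_A(t)$ exactly when its largest weight is at most $t$, so $u_A$ and $\dcoph$ are the objects of \cite[Definitions 3 and 4]{DGM24}. We allow negative heights only so that they remain defined when some $|S_{j,k}|$ exceeds $1$.

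The following bound holds for every realization of the data.

\begin{prop}\label{prop:det}
We have
\[
\dcoph(\theta_{\one-|S|},\theta_{\one-|\tilde S|})
\;\leq\;\max_{j\neq k}|S_{j,k}-\tilde S_{j,k}|
\;\leq\;\max_{j}\frac{y_{i,j}^2+\tilde y_{i,j}^2}{n-1}.
\]
The first inequality holds for any two symmetric matrices.
\end{prop}

\begin{proof}
Call $\delta$ the middle term. Every edge of $G_{\one-|S|}(t)$ is an edge of $G_{\one-|\tilde S|}(t+\delta)$, so vertices connected in the first graph are connected in the second. The same holds with $S$ and $\tilde S$ exchanged, so merge heights differ by at most $\delta$. The second inequality follows from \eqref{eq:diff} and Cauchy--Schwarz in $\mathbb R^2$:
\[
|y_{i,j}\,y_{i,k}-\tilde y_{i,j}\,\tilde y_{i,k}|\leq\sqrt{y_{i,j}^2+\tilde y_{i,j}^2}\,\sqrt{y_{i,k}^2+\tilde y_{i,k}^2}.\qedhere
\]
\end{proof}

We can now state the main result. Its outer inequality is \cite[Theorem 1]{DGM24}.

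\begin{theorem}\label{thm}
For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\dcoph(\theta_{\one-|S|},\theta_{\one-|\tilde S|})\;\leq\;\frac{2\log(p/\alpha)}{n-1}\;\leq\;\frac{2p}{(n-1)\sqrt\alpha}.
\]
\end{theorem}

\begin{proof}
For each $j$, the pair $(y_{i,j},\tilde y_{i,j})$ is a standard Gaussian vector of $\mathbb R^2$. In polar coordinates, for $s\geq0$,
\[
\mathbb P\big(y_{i,j}^2+\tilde y_{i,j}^2>s\big)=\int_{\sqrt s}^{\infty}r\,e^{-r^2/2}\,dr=e^{-s/2}.
\]
For $s=2\log(p/\alpha)$, each of these $p$ events has probability $\alpha/p$. With probability at least $1-\alpha$ none of them occurs, and Proposition \ref{prop:det} gives the first inequality. For the second, set $x=p/\sqrt\alpha$ and note that $\log(p/\alpha)\leq 2\log x\leq x$.
\end{proof}

The possibility of a sharper concentration bound was raised in \cite{DGM24}, after Proposition 3. For fixed $\alpha$, the bound \eqref{eq:DGM} tends to zero when $p=o(n)$, whereas the logarithmic bound only needs $\log p=o(n)$. For the dimensions $p=100$ and $n=70$ simulated in \cite{DGM24}, and $\alpha=0.05$, the two bounds are about $13$ and $0.22$.

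\section{Other normalizations of the data}
\label{sec:variants}

The proof in \cite{DGM24} starts from \eqref{eq:diff}, so it concerns data standardized by their true means and variances. That paper also mentions empirical correlation matrices, for which \eqref{eq:diff} fails. We check here that \eqref{eq:DGM} remains true when the means, or the means and the variances, are estimated. Nothing in this section is used for Theorem \ref{thm}.

\subsection{Stability after centering}

Let $C$ and $\tilde C$ be the unbiased covariance matrices of the two samples, each centered at its own empirical mean. Let $\mathbf m$ be the mean of the $n-1$ shared observations, and set
\[
Q=\sum_{l\neq i}(\by_l-\mathbf m)(\by_l-\mathbf m)^\top,\qquad
\bz=\sqrt{\tfrac{n-1}{n}}\,(\by_i-\mathbf m),\qquad
\tilde\bz=\sqrt{\tfrac{n-1}{n}}\,(\tilde\by_i-\mathbf m).
\]
Expanding around $\mathbf m$ gives Welford's update \cite{W62}: $(n-1)C=Q+\bz\bz^\top$ and $(n-1)\tilde C=Q+\tilde\bz\tilde\bz^\top$. The vectors $\bz$ and $\tilde\bz$ are jointly Gaussian, each with law $\mathcal N_p(\mathbf 0,\Sigma)$, and their cross-covariance is $\Sigma/n$.

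\begin{prop}\label{prop:centered}
Theorem \ref{thm} holds with $C,\tilde C$ in place of $S,\tilde S$.
\end{prop}

\begin{proof}
The matrix $(n-1)(C-\tilde C)$ is the symmetric part of $(\bz+\tilde\bz)(\bz-\tilde\bz)^\top$. The factors $\bz\pm\tilde\bz$ are independent centered Gaussian vectors with covariances $2(1\pm1/n)\Sigma$. The matrix $(n-1)(S-\tilde S)$ has the same form, with independent factors $\by_i\pm\tilde\by_i$ of covariance $2\Sigma$. Hence $C-\tilde C$ has the law of $\sqrt{1-n^{-2}}\,(S-\tilde S)$. The proof of Theorem \ref{thm} bounds $\max_{j\neq k}|S_{j,k}-\tilde S_{j,k}|$, so the same bound holds for $C-\tilde C$ with probability at least $1-\alpha$. The first inequality of Proposition \ref{prop:det} concludes.
\end{proof}

\subsection{Stability after centering and rescaling}

Let $R_{j,k}=C_{j,k}/\sqrt{C_{j,j}C_{k,k}}$, and define $\tilde R$ from $\tilde C$ likewise. We use two textbook facts \cite[Chapters 3 and 5]{A03}. First, $Q$ is a Wishart matrix with scale $\Sigma$ and $n-2$ degrees of freedom, and is independent of $\mathbf m$. The second is Hotelling's theorem in dimension two. If $W$ is a $2\times2$ Wishart matrix with positive definite scale $\Gamma$ and $\nu\geq2$ degrees of freedom, and $\mathbf w\sim\mathcal N_2(\mathbf 0,\Gamma)$ is independent of $W$, then $\mathbf w^\top W^{-1}\mathbf w$ has the law of $U/V$, where $U\sim\chi^2_2$ and $V\sim\chi^2_{\nu-1}$ are independent. In particular, for $v\geq0$,
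\begin{equation}\label{eq:hotelling}
\mathbb P(\mathbf w^\top W^{-1}\mathbf w>v)=\mathbb E\,e^{-vV/2}=(1+v)^{-(\nu-1)/2}.
\end{equation}

\begin{prop}\label{prop:pearson}
Let $\alpha\in(0,1)$. With probability at least $1-\alpha$, the distance $\dcoph(\theta_{\one-|R|},\theta_{\one-|\tilde R|})$ is at most \eqref{eq:DGM}. For $n\geq4$, the same statement holds with \eqref{eq:DGM} replaced by
\[
t=\frac{2\log\big(p(p-1)/\alpha\big)}{n-3}.
\]
\end{prop}

\begin{proof}
Suppose $n\geq4$. Fix $j\neq k$ and restrict $Q$ and $\bz$ to these two coordinates, so that $Q$ is almost surely positive definite. For $s\in[0,1]$, set
\[
M=Q+s\bz\bz^\top,\qquad r=\frac{M_{j,k}}{\sqrt{M_{j,j}M_{k,k}}},\qquad a=\frac{z_j}{\sqrt{M_{j,j}}},\qquad b=\frac{z_k}{\sqrt{M_{k,k}}}.
\]
Differentiating in $s$ gives
\[
r'=ab-\frac r2(a^2+b^2),\qquad(\log\det M)'=\bz^\top M^{-1}\bz=\frac{a^2+b^2-2rab}{1-r^2}.
\]
(The first expression is the usual influence function of a correlation \cite{DGK75}.) Since
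\[
a^2+b^2-2rab\pm2r'=(1\mp r)(a\pm b)^2\geq0,
\]
we have $2|r'|\leq(\log\det M)'$. As $r(1)=R_{j,k}$, integration over $[0,1]$ yields
\[
2|R_{j,k}-r(0)|\leq\log\big(1+\bz^\top Q^{-1}\bz\big).
\]
By \eqref{eq:hotelling} with $\nu=n-2$, the right side exceeds $t$ with probability $e^{-(n-3)t/2}=\alpha/(p(p-1))$. The same argument applies to $\tilde R_{j,k}$, with the same $r(0)$. A union bound over the two samples and the $p(p-1)/2$ pairs gives $\max_{j\neq k}|R_{j,k}-\tilde R_{j,k}|\leq t$ with probability at least $1-\alpha$. The first inequality of Proposition \ref{prop:det} then gives the second claim.

For the first claim, let $n\geq 2$ and $x=p/\sqrt\alpha>2$. If $n-1\leq2x$, then \eqref{eq:DGM} is at least $1$, and the claim holds because all merge heights lie in $[0,1]$. Otherwise $n\geq4$ and $n-3\geq(n-1)(x-1)/x$. Moreover $p(p-1)/\alpha\leq x(x-1)\leq e^{x-1}$, because $e^w-w-w^2\geq1-w^2/2+w^3/6\geq1/3$ for $w\geq0$. Hence $t\leq2(x-1)/(n-3)\leq2x/(n-1)$.
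\end{proof}

\section{Discussion and conclusion}

The stability theorem of \cite{DGM24} comes down to one deterministic estimate, Proposition \ref{prop:det}, which bounds the change on an edge by quantities attached to its two endpoints. For this reason the proof of Theorem \ref{thm} never meets the off-diagonal entries of $\Sigma$. It applies unchanged to any distribution with standard normal marginals, jointly Gaussian or not.

Like the original theorem, our results control merge heights. The partition at a fixed level can still change when that level is close to a merge height. The stability of the partition chosen by a model selection criterion, left open in \cite{DGM24}, is not addressed here.

\end{document}
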